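# A Short Convergence Proof for Two Interior-Point Algorithms Based on a Nonlinear Formulation of Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer, Monteiro and Zhang rewrote the dual of a linear semidefinite program as a nonlinear program in which the diagonal of the Cholesky factor of the slack matrix is a variable. They proved global convergence of a log-barrier algorithm and a potential reduction algorithm for this formulation, assuming primal and dual strict feasibility and linearly independent constraint matrices. We give a short, self-contained proof of their convergence theorems, for the same algorithms and under the same assumptions. The duality gap identity yields an exact expansion of the Lagrangian, from which one sum-of-squares formula gives both the existence of the Newton direction and its descent property. The same identity supplies the one boundedness estimate needed for both algorithms.

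**Keywords:** semidefinite program, Cholesky factorization, interior-point methods, potential reduction, global convergence.

**AMS subject classification:** 90C22, 90C30, 90C51.

## 1 Introduction

The matrix inequality in a semidefinite program (SDP) can be exchanged for scalar inequalities by factoring the matrix. This makes the methods of nonlinear programming available, but it generally destroys convexity, so that global convergence has to be proved anew.

In [1], Burer, Monteiro and Zhang introduced such a reformulation, based on the Cholesky factor of the dual slack matrix. In [2], they extended it to general linear SDPs and proposed a first-order log-barrier algorithm and a second-order potential reduction algorithm. A computational study of the log-barrier approach appears in [3]. The main result of [2] is that, under strict feasibility and linear independence, both algorithms generate bounded primal and dual sequences whose accumulation points are optimal. The second algorithm must be started in a prescribed open set. This result consists of Theorem 4.8 of [2] together with Theorems 3.1 and 3.3, and we are not aware of a later simplification of its proof.

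Several other works are related. Newton methods with an Armijo search on a logarithmic potential were analyzed by Monteiro [6], by Wang, Monteiro and Pang [9], and by Monteiro and Pang [7]. Vanderbei and Benson [8] used the concavity of the pivots of a positive definite matrix to reformulate SDPs, and Chua [4] developed weighted centers based on Cholesky factors. The quadratic term in our expansion of the Lagrangian is familiar from squared-variable formulations; see Ding and Wright [5].

In this paper, we prove the three theorems of [2] in full, using no result from the works above. The argument is shorter for four reasons.

- The Lagrangian has an exact expansion with remainder $X\bullet EE^T$, where $X$ is the primal estimate and $E$ is the change in the Cholesky factor. No partial derivative has to be computed entry by entry.
- One identity shows that the Newton system is nonsingular and that its solution does not increase the dual objective to first order. The separate study of the null space of the Hessian in [2] disappears, as does the block elimination.
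- One inequality takes the place of the separate boundedness arguments for the two algorithms.
- The change of variables is a diffeomorphism, so it cannot create stationary points.

The formulation, the algorithms, the primal estimate and the derivative formulas are due to [1, 2]. Pairing a Newton system with its own solution, bounding iterates by means of strictly feasible points, and analyzing an Armijo search on a compact set are standard devices. Our contribution is the shorter route through them.

Section 2 sets up the problem and derives the expansion. Section 3 treats the log-barrier algorithm, and Section 4 the potential reduction algorithm. Section 5 compares the proof with the original one.

### 1.1 Notation and terminology

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $\Re^n_{++}$ for the positive orthant, and $e$ for the vector of ones. The relations $A\succeq0$ and $A\succ0$ mean positive semidefinite and positive definite, and $A\bullet B=\operatorname{tr}(A^TB)$. The vector $\operatorname{diag}(A)$ is the diagonal of $A$, and $\operatorname{Diag}(u)$ is the diagonal matrix with diagonal $u$. Entrywise products and reciprocals of vectors are written $u*v$ and $u^{-1}$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. A superscript $k$ on a function denotes its value at the $k$-th point of a sequence.

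## 2 The Problem and Two Identities

We first record the duality gap identity. We then construct the change of variables and the primal estimate, and use the identity to expand the Lagrangian.

### 2.1 The primal-dual pair and the assumptions

Let $C,A_1,\dots,A_m\in\mathcal S^n$, $d\in\Re^n$ and $b\in\Re^m$. Put $\mathcal A(X)=(A_j\bullet X)_{j=1}^m$ and $\mathcal A^*(y)=\sum_j y_jA_j$, and consider

$$
\max\{C\bullet X:\ \operatorname{diag}(X)\ge d,\ \mathcal A(X)=b,\ X\succeq0\},\tag{P}
$$

$$
\min\{d^Tz+b^Ty:\ \operatorname{Diag}(z)+\mathcal A^*(y)-C=S,\ z\le0,\ S\succeq0\}.\tag{D}
$$

Let $\mathcal F^0(P)$ and $\mathcal F^0(D)$ be the sets of feasible points at which all inequalities, including the matrix inequalities, are strict. The two assumptions of [2] are in force throughout.

**Assumption 1:** Neither $\mathcal F^0(P)$ nor $\mathcal F^0(D)$ is empty.

**Assumption 2:** $A_1,\dots,A_m$ are linearly independent.

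By Assumption 2, the equality constraint of (D) determines $y$ as an affine function of $(z,S)$. Taking the inner product of that constraint with any $X\in\mathcal S^n$ gives the gap identity

$$
d^Tz+b^Ty-C\bullet X=X\bullet S-(\operatorname{diag}(X)-d)^Tz+(b-\mathcal A(X))^Ty.\tag{1}
$$

For feasible points the right-hand side is nonnegative, which is weak duality.

Fix $\bar X\in\mathcal F^0(P)$ and $(\bar z,\bar y,\bar S)\in\mathcal F^0(D)$, and put $\bar f=d^T\bar z+b^T\bar y$. Choose $\eta>0$ with $\bar X\succeq\eta I$, $\bar S\succeq\eta I$ and $\operatorname{diag}(\bar X)-d\ge\eta e$. By (1), every feasible point of (D) satisfies

$$
d^Tz+b^Ty-C\bullet\bar X\ \ge\ \eta\,(\operatorname{tr}S+\|z\|_1).\tag{2}
$$

### 2.2 The change of variables and the primal estimate

Both constructions in the next lemma come from [1, 2]. Each is a triangular recurrence.

**Lemma 2.1** *Let $(w,y,\lambda)\in\Re^n_{++}\times\Re^m\times\Re^n$.*

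*(a) There is exactly one pair $z=z(w,y)$, $L=L(w,y)$ such that $L$ is lower triangular, $\operatorname{diag}(L)=w$, and*

$$
S\equiv\operatorname{Diag}(z)+\mathcal A^*(y)-C=LL^T.
$$

*Both $z$ and $L$ are smooth, and $(w,y)\mapsto(z,y)$ is a diffeomorphism from $\Re^n_{++}\times\Re^m$ onto $\{(z,y):S\succ0\}$.*

*(b) There is exactly one $X=X(w,y,\lambda)\in\mathcal S^n$ such that $\operatorname{diag}(X)=d+\lambda$ and $XL$ is upper triangular.*

**Proof.** Put $H=\mathcal A^*(y)-C$. The off-diagonal equations in (a) are

$$
w_jL_{ij}=H_{ij}-\sum_{l<j}L_{il}L_{jl}\qquad(i>j).
$$

They determine the columns of $L$ from left to right, and the diagonal equations then give $z=\operatorname{diag}(LL^T-H)$. The only divisions are by entries of $w$, so these functions are smooth. The inverse map reads $w$ off the Cholesky factor of $S$, which is unique and depends smoothly on $S\succ0$.

In (b), triangularity of $XL$ means that

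$$
w_jX_{ij}=-\sum_{l>j}X_{il}L_{lj}\qquad(i>j).
$$

The right-hand side involves only entries of $X$ with both indices larger than $j$. With symmetry and the prescribed diagonal, these equations determine $X$ from its last column to its first. ■

The matrix $X$ is called the *primal estimate*. In the new variables, the dual objective and the Lagrangian for the constraint $z\le0$ are

$$
f(w,y)=d^Tz(w,y)+b^Ty,\qquad \ell(w,y,\lambda)=f(w,y)+\lambda^Tz(w,y).
$$

We abbreviate $g=\nabla_w\ell$ and $r=\nabla_y\ell$. For $p=(w,y,\lambda)$ in $\Omega\equiv\Re^n_{++}\times\Re^m\times\Re^n_{++}$, define

$$
F(p)=(w*g,\ r,\ -\lambda*z)\in\Re^{2n+m}.
$$

### 2.3 An exact expansion of the Lagrangian

**Lemma 2.2** *Let $(w,y,\lambda)\in\Omega$, and let $L$, $S$ and $X$ be as in Lemma 2.1. Then*

$$
g=2\operatorname{diag}(XL),\qquad r=b-\mathcal A(X),\qquad L^TXL=\tfrac12\operatorname{Diag}(w*g).\tag{3}
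$$

*In particular, $X\bullet S=\frac12w^Tg$. Also, $g\ge0$ implies $X\succeq0$, and $g>0$ implies $X\succ0$. If $\dot L$ is the derivative of $L$ along $h\in\Re^{n+m}$, then the Hessian of $\ell$ with respect to $(w,y)$ satisfies*

$$
h^T(\nabla^2_{(w,y)}\ell)\,h=2\,X\bullet\dot L\dot L^T.\tag{4}
$$

**Proof.** Keep $X$ fixed. Let $(\tilde w,\tilde y)$ be any point of $\Re^n_{++}\times\Re^m$, and write its factor as $L+E$. Since $\operatorname{diag}(X)-d=\lambda$, identity (1) reads

$$
\ell(\tilde w,\tilde y,\lambda)=C\bullet X+X\bullet(L+E)(L+E)^T+(b-\mathcal A(X))^T\tilde y.
$$

The cross term of the product is $2(XL)\bullet E$. As $XL$ is upper triangular and $E$ is lower triangular with diagonal $\tilde w-w$, only the diagonals contribute to it. Hence

$$
\ell(\tilde w,\tilde y,\lambda)=\ell(w,y,\lambda)+2\operatorname{diag}(XL)^T(\tilde w-w)+(b-\mathcal A(X))^T(\tilde y-y)+X\bullet EE^T.\tag{5}
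$$

Take $(\tilde w,\tilde y)=(w,y)+th$, so that $E=t\dot L+O(t^2)$. The coefficient of $t$ in (5) gives $g$ and $r$, and the coefficient of $t^2$ gives (4).

Finally, $L^T(XL)$ is both symmetric and a product of upper triangular matrices. It is therefore diagonal, with diagonal $w*\operatorname{diag}(XL)$. This completes (3), and the remaining claims follow because $L$ is nonsingular and $X\bullet S=\operatorname{tr}(L^TXL)$. ■

## 3 The Log-Barrier Algorithm

We first identify the stationary points of the transformed barrier function. We then prove a convergence criterion that serves both algorithms, and apply it to the first one.

### 3.1 The central path in the new variables

For $\nu>0$, the central path is defined by the problems

$$
\max\Big\{C\bullet X+\nu\log\det X+\nu\sum_i\log(X_{ii}-d_i):\ X\in\mathcal F^0(P)\Big\},\tag{$P_\nu$}
$$

$$
\min\Big\{d^Tz+b^Ty-\nu\log\det S-\nu\sum_i\log(-z_i):\ (z,y,S)\in\mathcal F^0(D)\Big\}.\tag{$D_\nu$}
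$$

Since $\det S=\prod_iw_i^2$, the objective of $(D_\nu)$ becomes

$$
B_\nu(w,y)=f(w,y)-2\nu\sum_i\log w_i-\nu\sum_i\log(-z_i(w,y)),
$$

defined where $w>0$ and $z(w,y)<0$.

**Theorem 3.1** *Under Assumptions 1 and 2, for every $\nu>0$ the function $B_\nu$ has compact sublevel sets and exactly one stationary point $(w,y)$, which is its global minimizer. The corresponding $(z,y,S)$ is the unique solution of $(D_\nu)$. For $\lambda=-\nu z^{-1}$, we have $F(w,y,\lambda)=(2\nu e,0,\nu e)$, and $X(w,y,\lambda)$ is the unique solution of $(P_\nu)$.*

**Proof.** By (2), the objective of $(D_\nu)$ is at least $C\bullet\bar X+\sum_s(\eta s-\nu\log s)$, where $s$ runs over the eigenvalues of $S$ and the entries of $-z$. On a sublevel set, these $2n$ numbers therefore stay in a compact subinterval of $(0,\infty)$. By Assumption 2, the sublevel sets are compact and the objective is strictly convex in $(z,y)$. It thus has exactly one stationary point, its minimizer. A diffeomorphism preserves compactness and stationary points, so the claims about $B_\nu$ and $(D_\nu)$ follow from Lemma 2.1(a).

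With $\lambda=-\nu z^{-1}$, we have $\nabla B_\nu=(g-2\nu w^{-1},\,r)$. Hence $F=(2\nu e,0,\nu e)$ at the stationary point, and (3) gives $X=\nu S^{-1}\in\mathcal F^0(P)$. For any $\tilde X\in\mathcal F^0(P)$, put $\tilde\lambda=\operatorname{diag}(\tilde X)-d$. By (1), the objective of $(P_\nu)$ at $\tilde X$ equals

$$
f(w,y)+\big[\nu\log\det\tilde X-S\bullet\tilde X\big]+\sum_i\big[\nu\log\tilde\lambda_i+z_i\tilde\lambda_i\big].
$$

The brackets are strictly concave in $\tilde X$ and $\tilde\lambda_i$, respectively. They are maximized at $\tilde X=\nu S^{-1}=X$ and $\tilde\lambda_i=-\nu/z_i=\lambda_i$. ■

### 3.2 A criterion for convergence

The following lemma is the only boundedness result that we need.

**Lemma 3.2** *Let $\{p^k\}\subset\Omega$ satisfy $z^k<0$ and $g^k\ge0$ for all $k$, and let $\{F^k\}$ be bounded. Suppose that $\{f^k\}$ is bounded above, or that $r^k\to0$. Then $\{X^k\}$, $\{(z^k,y^k,S^k)\}$, $\{p^k\}$ and $\{g^k\}$ are bounded.*

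**Proof.** We omit the index $k$ and put $t=f-C\bullet\bar X$. By (2) and Assumption 2, $t\ge0$ and $\|y-\bar y\|\le c(1+t)$ for a constant $c$ independent of $k$. Apply (1) to $X$, once with $(z,y,S)$ and once with $(\bar z,\bar y,\bar S)$, and subtract:

$$
f-\bar f+X\bullet\bar S-\lambda^T\bar z=X\bullet S-\lambda^Tz+r^T(y-\bar y).
$$

By Lemma 2.2, $X\succeq0$ and $X\bullet S-\lambda^Tz\le\|F\|_1$. Since $-\lambda^T\bar z\ge0$, we obtain

$$
t+\eta\operatorname{tr}X\ \le\ \bar f-C\bullet\bar X+\|F\|_1+c\|r\|(1+t).\tag{6}
$$

If $r^k\to0$, then eventually $c\|r\|\le\frac12$, and (6) bounds $t$. Thus $t$ is bounded under either hypothesis. Now (6) bounds $X$, and (2) bounds $z$ and $S$, hence also $y$ and $L$. The remaining quantities are $w=\operatorname{diag}(L)$, $\lambda=\operatorname{diag}(X)-d$ and $g=2\operatorname{diag}(XL)$. ■

**Theorem 3.3** *Under Assumptions 1 and 2, let $\{p^k\}\subset\Omega$ satisfy $z^k<0$ and $g^k\ge0$ for all $k$, and suppose that $F^k\to0$. Then $\{X^k\}$ and $\{(z^k,y^k,S^k)\}$ are bounded, and their accumulation points solve (P) and (D), respectively.*

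**Proof.** Boundedness is given by Lemma 3.2. Each $(z^k,y^k,S^k)$ is feasible for (D). By Lemma 2.2, $X^k\succeq0$ and $\mathcal A(X^k)\to b$, while $\operatorname{diag}(X^k)>d$. By (1),

$$
f^k-C\bullet X^k=\tfrac12(w^k)^Tg^k-(\lambda^k)^Tz^k+(r^k)^Ty^k\to0.
$$

Given an accumulation point of either sequence, pass to a subsequence that converges to it and along which the other sequence also converges. The two limits are feasible and have equal objective values, so both are optimal by weak duality. ■

### 3.3 The algorithm and its convergence

Fix $\gamma_1\in[0,1]$, $\gamma_2\ge1$ and $\Gamma>0$. Let $\mathcal N(\nu)$ consist of the points $(w,y)\in\Re^n_{++}\times\Re^m$ for which $z<0$ and, with $\lambda=-\nu z^{-1}$,

$$
2\gamma_1\nu e\le w*g\le2\gamma_2\nu e,\qquad\|r\|\le\Gamma\nu.
$$

By Theorem 3.1, $\mathcal N(\nu)$ contains the minimizer of $B_\nu$.

> **Log-Barrier Algorithm.** Choose $\nu_0>0$ and $\sigma\in(0,1)$. For $k=0,1,2,\dots$:
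>
> 1. Minimize $B_{\nu_k}$ approximately to obtain $(w^k,y^k)\in\mathcal N(\nu_k)$.
> 2. Put $\lambda^k=-\nu_k(z^k)^{-1}$ and $\nu_{k+1}=\sigma\nu_k$.

**Corollary 3.4** *Under Assumptions 1 and 2, the conclusions of Theorem 3.3 hold for every sequence generated by the log-barrier algorithm.*

**Proof.** By construction, $z^k<0$, $g^k\ge0$ and $\|F^k\|=O(\nu_k)\to0$. ■

When $\gamma_1<1<\gamma_2$, the set $\mathcal N(\nu)$ is a neighborhood of the minimizer. Theorem 3.1 then shows that step 1 is completed in finitely many iterations by any descent method that drives $\nabla B_{\nu_k}$ to zero along a subsequence.

## 4 The Potential Reduction Algorithm

The second algorithm applies a damped Newton method to the equation $F=0$. As in [2], it starts from any $p^0\in\Omega$ with $z^0<0$ and $g^0>0$. Such points exist by Theorem 3.1.

### 4.1 The Newton direction and the algorithm

Put $f^+=f^0+1$, and define the open set

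$$
\Xi=\{p\in\Omega:\ g>0,\ z<0,\ f<f^+\}.
$$

Let $N$ index the $2n$ components of $F$ that come from $w*g$ and $-\lambda*z$. These components are positive on $\Xi$. For a fixed $\zeta>n$, the merit function on $\Xi$ is

$$
\mathcal M=\zeta\log\|F\|^2-\sum_{i\in N}\log F_i-\log(f^+-f).
$$

**Lemma 4.1** *For every $p\in\Xi$, the Jacobian $F'(p)$ is nonsingular, and the Newton direction $\Delta(p)=-F'(p)^{-1}F(p)$ satisfies*

$$
\nabla\mathcal M(p)^T\Delta(p)\le-2(\zeta-n).\tag{7}
$$

**Proof.** Let $\theta\in\{0,1\}$, and suppose that $\dot p=(\dot w,\dot y,\dot\lambda)$ solves $F'(p)\dot p=-\theta F(p)$. With dots denoting derivatives along $\dot p$, this system is

$$
\dot g+\theta g=-w^{-1}*g*\dot w,\qquad\dot r+\theta r=0,\qquad\dot\lambda+\theta\lambda=-z^{-1}*\lambda*\dot z.\tag{8}
$$

Since $(g,r)=\nabla f+\sum_i\lambda_i\nabla z_i$, the chain rule and (4) give

$$
g^T\dot w+r^T\dot y=\dot f+\lambda^T\dot z,\qquad
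\dot g^T\dot w+\dot r^T\dot y=2X\bullet\dot L\dot L^T+\dot\lambda^T\dot z.
$$

Add $\theta$ times the first equation to the second, and substitute (8). The result is

$$
-\theta\dot f=2X\bullet\dot L\dot L^T+\sum_i\frac{g_i}{w_i}\,\dot w_i^2+\sum_i\frac{\lambda_i}{-z_i}\,\dot z_i^2.\tag{9}
$$

On $\Xi$ we have $X\succ0$, and the coefficients in both sums are positive.

For $\theta=0$, equation (9) forces $\dot L=0$, $\dot w=0$ and $\dot z=0$. Then $\mathcal A^*(\dot y)=\dot S-\operatorname{Diag}(\dot z)=0$, so $\dot y=0$ by Assumption 2. Also $\dot\lambda=0$ by (8). The square matrix $F'(p)$ is therefore nonsingular.

For $\theta=1$, equation (9) gives $\dot f\le0$. Because $\dot F=-F$,

$$
\dot{\mathcal M}=-2\zeta+2n+\frac{\dot f}{f^+-f}\le-2(\zeta-n).\qquad■
$$

> **Algorithm PR.** Choose $\zeta>n$ and $\sigma,\rho\in(0,1)$. For $k=0,1,2,\dots$:
>
> 1. Compute $\Delta^k=\Delta(p^k)$.
> 2. Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ for which $p^k+\alpha\Delta^k\in\Xi$ and
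> $$\mathcal M(p^k+\alpha\Delta^k)-\mathcal M(p^k)\le\sigma\alpha\,\nabla\mathcal M(p^k)^T\Delta^k.$$
> 3. Put $p^{k+1}=p^k+\alpha_k\Delta^k$.

### 4.2 Convergence of the algorithm

We show that the iterates at which $F$ is not small lie in a compact subset of $\Xi$, and that such a set can be visited only finitely often.

**Lemma 4.2** *For every $\varepsilon>0$, the set*

$$
K_\varepsilon=\{p\in\Xi:\ \mathcal M(p)\le\mathcal M(p^0),\ \|F(p)\|\ge\varepsilon\}
$$

*is compact.*

**Proof.** Write

$$
\mathcal M=2(\zeta-n)\log\|F\|+\sum_{i\in N}\log\frac{\|F\|}{F_i}+\log\frac1{f^+-f}.
$$

On $K_\varepsilon$, each of these $2n+2$ terms is bounded below: the first because $\|F\|\ge\varepsilon$, the middle ones by zero, and the last because $f\ge C\bullet\bar X$. Their sum is bounded above, so each term is bounded. Consequently $F$ is bounded on $K_\varepsilon$, and there is a $\delta>0$ such that

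$$
w_ig_i\ge\delta,\qquad-\lambda_iz_i\ge\delta,\qquad f\le f^+-\delta\qquad\text{on }K_\varepsilon,\text{ for all }i.\tag{10}
$$

By Lemma 3.2, $p$, $g$ and $z$ are bounded along any sequence in $K_\varepsilon$. By (10), the entries of $w$ and $\lambda$ then stay away from zero, so a subsequence converges to a point of $\Omega$. By continuity, this point satisfies (10). It therefore lies in $\Xi$, and hence in $K_\varepsilon$. ■

**Theorem 4.3** *Let Assumptions 1 and 2 hold, let $\zeta>n$ and $\sigma,\rho\in(0,1)$, and let $p^0\in\Omega$ satisfy $z^0<0$ and $g^0>0$. Then Algorithm PR is well defined, and:*

*(a) $F^k\to0$;*

*(b) $\{X^k\}$ and $\{(z^k,y^k,S^k)\}$ are bounded;*

*(c) every accumulation point of $\{X^k\}$ solves (P), and every accumulation point of $\{(z^k,y^k,S^k)\}$ solves (D).*

**Proof.** Let $K\subset\Xi$ be compact. By Lemma 4.1, $\Delta$ is continuous on $\Xi$, and the continuous function

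$$
\phi(p,\alpha)=\big[\nabla\mathcal M(p+\alpha\Delta(p))-\sigma\nabla\mathcal M(p)\big]^T\Delta(p)
$$

is negative on $K\times\{0\}$. By compactness, there is an $\bar\alpha\in(0,1]$ such that $p+\alpha\Delta(p)\in\Xi$ and $\phi(p,\alpha)<0$ for all $(p,\alpha)\in K\times[0,\bar\alpha]$. Integrating in $\alpha$ shows that every step size in $(0,\bar\alpha]$ passes the test in step 2. From any point of $K$, the search thus accepts a step size of at least $\rho\bar\alpha$. By (7), the step lowers $\mathcal M$ by at least $2\sigma\rho\bar\alpha(\zeta-n)$.

Taking $K=\{p^k\}$ shows that the algorithm is well defined and that $\{\mathcal M^k\}$ decreases. Now take $K=K_\varepsilon$. Each visit to this set lowers $\mathcal M$ by a fixed positive amount, and $\mathcal M$ is bounded below on it. There are therefore only finitely many visits. Since $\mathcal M^k\le\mathcal M^0$ for all $k$, it follows that $\|F^k\|<\varepsilon$ for all large $k$. This proves (a), and Theorem 3.3 gives (b) and (c). ■

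## 5 Concluding Remarks

Theorems 3.1, 3.3 and 4.3 recover Theorems 3.1, 3.3 and 4.8 of [2] with no additional hypothesis. As in [2], the results are qualitative, and no iteration bound is asserted. The table shows what replaces the intermediate results of that paper.

| Step in [2] | Replacement |
|---|---|
| Entrywise first and second derivatives (Theorems 2.3 and 2.4) | The expansion (5) |
| Null space of the Hessian, nonsingularity, and descent (Lemmas 2.5 and 4.1–4.3) | The identity (9) |
| Boundedness of the iterates, proved separately for the two algorithms (Lemmas 3.2 and 4.5–4.7) | The inequality (6), with (2) |
| Coercivity of the potential and the limiting line-search argument (Lemma 4.4 and the proof of Theorem 4.8) | Compactness of $K_\varepsilon$ and a uniform decrease on it |

The main saving comes from keeping the curvature of the Lagrangian in the form $X\bullet\dot L\dot L^T$. The Hessian may be singular even when $X\succ0$, and this is the case that requires extra work in [2]. In (9), the first term controls $\dot L$ and the last controls $\dot z$. Together they determine $\dot y$, so no distinction of cases arises.
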